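# The Long Right Tail of Confidence Intervals for the Amount of Smoothing

Claude

*Autonomous unpublished manuscript*

A confidence interval for the optimal smoothing parameter of a spline can be formed by dividing a standard error by the curvature of the generalized cross-validation function at its minimum. Nychka (1991) found by simulation that the widths of such intervals have a very long right tail. This article determines that tail, for estimates falling in a compact set interior to the search range. The errors are assumed to have a continuous, positive, rapidly decreasing density, and the standard error to be continuous, positive, and scale equivariant. Under an explicit condition on the eigenvalues of the smoother and on the compact set, the probability that the width exceeds $w$ is asymptotic to $Cw^{-5/2}$, for a fixed sample size and any regression function. The width therefore has a second moment but no third moment. No other choice among the local minima gives a larger exponent, and choosing the largest local minimizer makes the second moment infinite. For normal errors, a regular design, a function with four derivatives, and a standard error of the usual order, the weight of the tail near the optimal smoothing parameter is $\exp\{-(\Gamma+o(1))m\}$. Here $m\asymp n^{1/9}$ is the optimal number of degrees of freedom, and $\Gamma$ is a universal constant between .12 and .47.

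KEY WORDS: Cross-validation; Heavy tails; Large deviations; Observed information; Quadrature; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Consider observations

$$Y_k=f(t_k)+e_k,\qquad 1\le k\le n,\tag{1.1}$$

and a cubic smoothing spline whose smoothing parameter $\hat\lambda$ minimizes the generalized cross-validation function $V$. Because $\hat\lambda$ is highly variable, Nychka (1991) proposed examining the fitted curve across a confidence interval for the optimal parameter. On the scale $\rho=\ln\lambda$, the first of his two constructions is

$$\hat\rho\pm c_\alpha\hat\eta/h_2(\hat\rho).\tag{1.2}$$

Here $c_\alpha$ is a normal percentile, $h_2$ is the second derivative of $V(e^\rho)$, and $\hat\eta$ estimates the standard deviation of its first derivative at the optimum. The second construction is a parametric bootstrap.

In his simulations the two intervals had similar median widths, but (1.2) was occasionally far longer. Asymptotic normality does not explain this, since to first order the width is a constant. How heavy is the tail of the width, and how quickly does it disappear as the sample grows?

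This article gives three answers. Each concerns estimates in a compact set interior to the search range. The first two use Assumptions 1–3 and an eigenvalue condition given in Section 2. The third uses the normality and regularity assumptions of Section 6.

1. For fixed $n$ the tail is a power law with exponent $5/2$, whatever the function $f$ (Theorem 3.1).
2. This exponent is the best obtainable from any local minimizer of $V$. The largest local minimizer has a tail at least of order $w^{-2}$ (Theorem 4.1).
3. The probability that the width exceeds its usual order by a factor $w_n\to\infty$ is $w_n^{-5/2}\exp\{-(\Gamma+o(1))m\}$, however quickly or slowly $w_n$ grows. On this event $\hat\lambda$ is less than half its optimal value, with probability tending to one (Theorem 6.1).

The standard distribution theory for smoothing parameters describes typical samples. Härdle, Hall, and Marron (1988) proved asymptotic normality for kernel estimates, Chiu (1990) refined the approximation, and Girard (2010) obtained consistent simulation-based standard errors. The second-order arguments for using observed information (Efron and Hinkley 1978; Lindsay and Li 1997) are also expansions about a nondegenerate optimum. Closer in spirit is the geometric analysis of Efron (2001) and Kou and Efron (2002), who traced the instability of $C_p$ to its large statistical curvature. The tail of the observed curvature at the selected minimum does not appear to have been determined.

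The exponent $5/2$ has a history in physics. Il'in, Karpov, and Parshin (1987) argued that the curvature $h$ of a random potential at its global minimum has a density of order $h^{3/2}$ near zero. Gurarie and Chalker (2003, sec. IV B) give a clear account, and the law proposed by E, Khanin, Mazel, and Sinai (1997) for gradients in Burgers turbulence is closely related. The Jacobian in (3.2) and the quartic inequality (3.3) below come from this argument.

That argument truncates a Taylor series, assumes that its coefficients have a joint density free of zeros and singularities, and sets distant minima aside. These simplifications are not available here. The function $V$ is a combination of fixed curves with *nonnegative* coefficients whose densities are unbounded, and it is not even clear that its global minimum can be flat. The main device of this article is a correspondence between flat minima of $V$ and quadrature rules, which settles these points. The large-sample result requires a separate argument.

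Section 2 develops the correspondence. Sections 3 and 4 treat global and local minima for fixed $n$, and Section 5 relates the results to Nychka's simulations. Section 6 gives the large-sample theorem, whose proof is completed in the Appendix.

## 2. DEFINITION AND PROPERTIES OF THE CROSS-VALIDATION FUNCTION

Let $0<\gamma_1\le\dots\le\gamma_N$ be the positive eigenvalues of the roughness penalty, and let $y=(y_1,\dots,y_N)$ contain the corresponding orthonormal coordinates of the data. Thus $N=n-2$ for a natural spline and $N=n-1$ for a periodic one. On these coordinates the hat matrix $A(\lambda)$ has eigenvalues $a_\nu=1/(1+\lambda\gamma_\nu)$. Put $b_\nu=1-a_\nu$ and

$$Q(\rho,y)=nV(e^\rho)=\frac{n^2\sum b_\nu^2y_\nu^2}{(\sum b_\nu)^2},\qquad Q_j=\frac{\partial^jQ}{\partial\rho^j}.$$

As a function of $\lambda/(1+\lambda)$, $Q$ is smooth on all of $[0,1]$.

Let $\hat\rho$ minimize $Q$ over a closed interval $\mathcal R\subseteq[-\infty,\infty]$, and let $\mathcal K\subset\mathbb R$ be a compact interval in the interior of $\mathcal R$. The minimizer is unique for almost all $y$. Indeed, the minimum is concave in $(y_\nu^2)$ and hence differentiable almost everywhere. At a point of differentiability all minimizers share the vector $(b_\nu/\sum b_\nu)$, and $b_1/b_N$ is strictly increasing in $\rho$.

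The width of (1.2) is

$$W=\omega(\hat\rho,y)/Q_2(\hat\rho,y),\qquad \omega=2c_\alpha n\hat\eta .$$

**Assumption 1.** The errors are iid, with a continuous, positive density that decreases faster than every power.

**Assumption 2.** At least five of the $\gamma_\nu$ are distinct.

**Assumption 3.** The function $\omega$ is continuous and positive for $y\ne0$, and $\omega(\rho,cy)=c^2\omega(\rho,y)$ for $c>0$.

Under these assumptions $\hat\rho$ and $W$ depend only on $u=y/|y|$, which has a continuous, positive density $\varphi$ on the unit sphere $\mathbb S$. A natural choice satisfying Assumption 3 is

$$\hat\eta^2=\frac4{n^2}\Big(\hat\sigma^2\sum a_\nu^2b_\nu^2y_\nu^2+\hat\sigma^4\sum a_\nu^2b_\nu^2\Big),\qquad \hat\sigma^2=\frac{\sum b_\nu^2y_\nu^2}{\sum b_\nu}.\tag{2.1}$$

Sections 2–4 use no further property of splines, so they also apply to ridge regression.

Fix $\rho$. Let $B$ and $B'$ be independent, each equal to $b_\nu$ with probability proportional to $b_\nu$, and let $X$ be uniform between them. The law of $X$ does not involve the data, and it has a continuous component spread over $[b_1,b_N]$. Let $Z$ equal $b_\nu$ with probability proportional to $b_\nu^2y_\nu^2$.

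**Lemma 2.1.** For $s>-1$,

$$\frac{Q(\rho+\ln(1+s),y)}{Q(\rho,y)}=\frac{E(1+sZ)^{-2}}{E(1+sX)^{-2}}.\tag{2.2}$$

Hence $(Q_1,\dots,Q_k)/Q$ is an invertible triangular linear function of the differences $EZ^j-EX^j$, $1\le j\le k$. If $Q_1=\dots=Q_{k-1}=0$, then $Q_k$ has the sign of $(-1)^k(EZ^k-EX^k)$.

*Proof.* Multiplying $\lambda$ by $1+s$ changes $b_\nu$ to $(1+s)b_\nu/(1+sb_\nu)$. The left side of (2.2) is therefore $E(1+sZ)^{-2}/\{E(1+sB)^{-1}\}^2$. The product $(1+sB)^{-1}(1+sB')^{-1}$ is the average of $(1+sx)^{-2}$ between $B$ and $B'$, which gives (2.2). Now subtract 1 and expand in $s$. ∎

Thus $Q_1=Q_2=Q_3=0$ exactly when the law of $Z$ is a quadrature rule for $X$ that is exact for cubics. The Lobatto rule of this degree has nodes $b_1$, $\ell$, and $b_N$, where

$$\ell(\rho)=\frac{E\{X(X-b_1)(b_N-X)\}}{E\{(X-b_1)(b_N-X)\}}.$$

Its weights are positive, as is seen by applying it to $(x-\ell)^2(b_N-x)$, $(x-b_1)(b_N-x)$, and $(x-b_1)(x-\ell)^2$. Call $\rho$ a *Lobatto point* if $\ell(\rho)=b_j(\rho)$ for some $j$. This property depends only on the eigenvalues.

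**Lemma 2.2.** If $\rho^*$ is a Lobatto point, there is a $u^*\in\mathbb S$ with $Q_1=Q_2=Q_3=0<Q_4$ at $(\rho^*,u^*)$. As a function of $\lambda/(1+\lambda)\in[0,1]$, $Q(\cdot,u^*)$ has no other stationary point.

*Proof.* Choose $u^*$ so that the law of $Z$ is the Lobatto rule. Hermite interpolation gives, for smooth $g$,

$$Eg(Z)-Eg(X)=E\{(X-b_1)(X-\ell)^2(b_N-X)\,g[b_1,\ell,\ell,b_N,X]\},\tag{2.3}$$

where brackets denote a divided difference. Taking $g(x)=x^4$ shows that $Q_4>0$.

For $s>0$, put $r=b_1+1/s$ and $\tilde x=x-b_1$. For $s<0$, put $r=-1/s-b_N$ and $\tilde x=b_N-x$. In both cases $r>0$ and $1+sx=|s|(r+\tilde x)$. With $\phi_r(x)=r^2/(r+x)^2$, the ratio (2.2) becomes

$$1+\Delta(r)/E\phi_r(\tilde X),\qquad \Delta(r)=E\phi_r(\tilde Z)-E\phi_r(\tilde X).$$

Formula (2.3) holds for the transformed variables, and one of the nodes is now 0. Since $\phi_r^{(4)}>0$, it gives $\Delta>0$.

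Next, $\partial\phi_r/\partial r=x\chi(x)$ with $\chi(x)=2r/(r+x)^3$. A fourth divided difference of $x\chi(x)$ with a node at 0 is a third divided difference of $\chi$, and so it is negative. Hence $\Delta'<0$, while $E\phi_r(\tilde X)$ increases with $r$. The ratio therefore has a strictly negative derivative in $r$. Finally, $r$ is a regular coordinate on each side of $\rho^*$, up to and including $\lambda=0$ and $\lambda=\infty$. ∎

**Lemma 2.3.** A Lobatto point exists if $2N\gamma_1\le\gamma_j\le\gamma_N/(3N^2)$ for some $j$.

*Proof.* Map $[b_1,b_N]$ affinely onto $[0,1]$, and let $S$ and $t$ be the images of $X$ and $b_j$. Then $\ell-b_j$ has the sign of $E\{S(1-S)(S-t)\}$. The integrand is at least $-t^2/4$.

In the limit $\lambda\to0$ we have $0<t\le\gamma_j/\gamma_N\le1/(3N^2)$. The pair $\{B,B'\}$ equals $\{b_j,b_N\}$ with probability at least $2t/N^2$, and then the integrand has mean at least $(1-t)^3/12$. The expectation is thus at least $t(1-t)^3/(6N^2)-t^2/4>0$.

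In the limit $\lambda\to\infty$, use $1-S$ and $t'=1-t\le\gamma_1/\gamma_j\le1/(2N)$, which reverses the sign. The pair $\{b_1,b_N\}$ has probability at least $2/N^2$, so the reversed expectation is at least $(1-2t')/(6N^2)-t'^2/4>0$. Therefore $\ell-b_j$ changes sign. ∎

In Nychka's periodic designs the eigenvalues are $(2\pi i)^4$, $1\le i\le n/2$. The condition holds with $i=4$ for $n=128$ and with $i=5$ for $n=256$. It holds for all large $n$ whenever $\gamma_\nu\asymp\nu^4$.

## 3. INTERVALS BASED ON THE GLOBAL MINIMUM

This section finds the tail of $W$ for fixed $n$. Long intervals come from data near the compact set

$$\Sigma_0=\{(\rho,u)\in\mathcal K\times\mathbb S:\ \rho\text{ minimizes }Q(\cdot,u)\text{ over }\mathcal R,\ Q_2(\rho,u)=0\}.$$

Let $\Sigma\subset\mathbb R\times\mathbb S$ be the manifold on which the map $(Q_1,Q_2,Q_3)$ vanishes and has rank 3. Near any point of $\Sigma$ there are coordinates $(q_1,q_2,q_3,x)$ with $q_j=Q_j$. Write $\varphi(u)\,d\rho\,du=\psi(q,x)\,dq\,dx$. Then $d\pi=\psi(0,x)\,dx$ is a measure on $\Sigma$ that does not depend on the choice of $x$.

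**Theorem 3.1.** Under Assumptions 1–3, for every $f$,

$$\lim_{w\to\infty}w^{5/2}\Pr(\hat\rho\in\mathcal K,\ W>w)=C=\frac{4\sqrt3}{5}\int_{\Sigma_0}\omega^{5/2}Q_4^{1/2}\,d\pi<\infty.\tag{3.1}$$

If the interior of $\mathcal K$ contains a Lobatto point, then $C>0$. In that case, for $p>0$, $E(W^p;\hat\rho\in\mathcal K)$ is finite if and only if $p<5/2$.

Two lemmas deal with singular points and with distant minima.

**Lemma 3.2.** $\Sigma_0\subseteq\Sigma$.

*Proof.* At an interior minimum with $Q_2=0$ we have $Q_1=Q_3=0$ and $Q_4\ge0$. Let $Z$ have $k$ support points.

If $k\le2$, some monic quadratic $P$ vanishes on them. Then $EZ^4-EX^4=-EP(X)^2<0$, so $Q_4<0$, which is impossible. If $k=3$ and $Q_4=0$, minimality forces $Q_5=0$, and the same argument with a cubic gives $Q_6<0$. This is also impossible. Hence either $k\ge4$, or $k=3$ and $Q_4>0$.

Rescaling the nonzero coordinates of $u$ varies the probabilities of the support points freely. By the Vandermonde determinant, it varies the first $k-1$ moments of $Z$ freely. For $k\ge4$, Lemma 2.1 gives rank 3 in $u$ alone. For $k=3$, the pair $(Q_1,Q_2)$ has rank 2 in $u$, and the derivative $(0,0,Q_4)$ in $\rho$ supplies the third direction. ∎

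**Lemma 3.3.** At $\pi$-almost every point of $\Sigma_0$, $\rho$ is interior to $\mathcal K$ and is the unique minimizer over $\mathcal R$.

*Proof.* Since $Q$ is even in $u_\nu$, the map $(Q_1,Q_2,Q_3,u_\nu)$ has rank 4 at points of $\Sigma$ with $u_\nu=0$. Such points form a null set.

Elsewhere use the coordinates $z_\nu=u_\nu^2$, in which $Q$ is linear. The rank is 3 in $z$ alone, so this part of $\Sigma$ is fibered smoothly over $\rho$. Within each orthant of $u$, a fiber is the intersection of the open simplex with the linear space $\mathcal L_\rho=\{z:Q_1=Q_2=Q_3=0\}$. By Fubini's theorem and homogeneity, it is enough to show that ties form a null subset of $\mathcal L_\rho$ for each $\rho$.

Choose a signed vector $z^\circ$ such that $\sum z_\nu^\circ b_\nu^2g(b_\nu)$ is the divided difference of $g$ at five distinct $b_\nu$. The fourth derivative of $(1+sx)^{-2}$ in $x$ is $120s^4(1+sx)^{-6}$. By the calculation in Lemma 2.1, $Q(\cdot,z^\circ)$ has a fourfold zero at $\rho$ and is positive elsewhere on $[-\infty,\infty]$; at the two ends use $g=(1-x)^{-2}$ and $g=x^{-2}$.

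Thus $z^\circ\in\mathcal L_\rho$, and if $\rho$ is a minimizer for $z$, it is the unique minimizer for $z+tz^\circ$ whenever $t>0$. Each line in the direction $z^\circ$ contains at most one tie. ∎

*Proof of Theorem 3.1.* The projection of $\Sigma_0$ on $\mathbb S$ is null, since $\Sigma$ has dimension $N-3$. With $\epsilon=1/w$, the probability in (3.1) is therefore that of the projection of

$$G_\epsilon=\{(\rho,u)\in\mathcal K\times\mathbb S:\ \rho\text{ is a minimizer},\ 0<Q_2<\epsilon\omega\}.$$

This projection is one to one apart from a null set of $u$. By compactness, $G_\epsilon$ lies in any given neighborhood of $\Sigma_0$ when $\epsilon$ is small. Lemma 3.2 and a finite partition of unity reduce the calculation to a compact part of one chart.

Where $Q_2>0$, the pair $(q_1,u)$ is also a coordinate system, with $dq_1\,du=q_2\,d\rho\,du$. On the surface $q_1=0$ it follows that

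$$\varphi(u)\,du=q_2\,\psi(0,q_2,q_3,x)\,dq_2\,dq_3\,dx.\tag{3.2}$$

Substitute $q_2=\epsilon v_2$ and $q_3=\epsilon^{1/2}v_3$. The probability becomes $\epsilon^{5/2}\int 1_{G_\epsilon}v_2\psi\,dv_2\,dv_3\,dx$.

On $G_\epsilon$, $v_2$ is bounded. The inequalities $Q(\rho\pm\epsilon^{1/2})\ge Q(\rho)$ and Taylor's theorem show that $v_3$ is bounded too. By dominated convergence, it remains to find the limit of the indicator for almost all $(v_2,v_3,x)$.

The limit is zero if $x$ labels a point outside $\Sigma_0$, because being a minimizer in $\mathcal K$ is a closed condition. Otherwise we may assume the conclusion of Lemma 3.3. For fixed $h$,

$$\epsilon^{-2}\{Q(\rho+\epsilon^{1/2}h)-Q(\rho)\}\to h^2\big(v_2/2+v_3h/6+Q_4h^2/24\big),$$

with $Q_4$ evaluated at the point labeled by $x$. If $v_3^2>3v_2Q_4$, the right side is negative for some $h$, and the indicator tends to zero. Suppose instead that

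$$v_3^2<3v_2Q_4,\tag{3.3}$$

and choose $c<Q_4$ with $v_3^2<3v_2c$. There is a $\delta>0$ such that, for small $\epsilon$ and $0<|h|\le\delta$,

$$Q(\rho+h)-Q(\rho)\ge h^2\big(q_2/2+q_3h/6+ch^2/24\big)>0.$$

For $|h|\ge\delta$ the difference is eventually positive, uniformly, because the limiting minimizer is unique and $\mathcal R$ is compact.

The limiting region is thus given by (3.3) and $0<v_2<\omega$. Since

$$\int_0^\omega 2v_2(3v_2Q_4)^{1/2}\,dv_2=\tfrac{4\sqrt3}{5}\,\omega^{5/2}Q_4^{1/2},$$

(3.1) follows. Positivity is the case $\tilde\rho=\hat\rho$ of Theorem 4.1(a), proved next. ∎

## 4. INTERVALS BASED ON OTHER LOCAL MINIMA

Cross-validation functions can have several local minima, and the largest local minimizer is sometimes preferred as a guard against undersmoothing (see Hall and Marron 1991 for density estimation). This section shows that no choice of local minimizer removes the long tail, and that this particular choice lengthens it.

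**Theorem 4.1.** Suppose that Assumptions 1–3 hold and that the interior of $\mathcal K$ contains a Lobatto point. Let $\tilde\rho$ be any measurable choice of a local minimizer of $Q$ on $\mathcal R$, and let $\tilde W=\omega(\tilde\rho,y)/Q_2(\tilde\rho,y)$.

(a) $\liminf_{w\to\infty}w^{5/2}\Pr(\tilde\rho\in\mathcal K,\ \tilde W>w)>0$.

(b) If $\tilde\rho$ is the largest local minimizer, then $\liminf_{w\to\infty}w^{2}\Pr(\tilde\rho\in\mathcal K,\ \tilde W>w)>0$. In particular, $E(\tilde W^2;\tilde\rho\in\mathcal K)=\infty$.

*Proof.* Take $(\rho^*,u^*)$ from Lemma 2.2. There are a constant $c>0$ and an interval about $\rho^*$ within $\mathcal K$ with the following properties for all $u$ near $u^*$. On the interval $Q_4\ge c$. To its left $Q$ is strictly decreasing, and to its right $Q$ is strictly increasing.

By Lemma 3.2 there is a chart at $(\rho^*,u^*)$, and in a small such chart $\psi$ and $\omega$ are bounded away from zero. At a point of it with $q_1=0$, and for $\rho+h\ne\rho$ in the interval,

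$$Q_1(\rho+h)/h\ge q_2+q_3h/2+ch^2/6.$$

If $q_3^2<2cq_2$, the right side is always positive. Then $\rho$ is the only local minimizer, and every rule selects it. Integrating (3.2) over this region with $0<q_2<\min\omega/w$ proves (a).

If $q_2>0$ and $q_3>0$, the right side is positive for $h>0$, so $\rho$ is the largest local minimizer. Now $q_3$ may range over a fixed interval, and (3.2) gives (b). ∎

## 5. COMPARISON WITH SIMULATION RESULTS AND DISCUSSION

In the 18 cases of Nychka's Table 1, the ratio of the 97.5th percentile of the width to its median ranges from 2.3 to 5.1 for the interval (1.2). For the bootstrap interval it ranges from about 1.3 to 1.5. Doubling the sample size from 128 to 256 has little effect on these ratios.

The results here agree qualitatively with both observations. The bootstrap width is bounded whenever the search range is bounded, while (1.2) has a power tail. Section 6 shows that the logarithm of the weight of this tail is asymptotically proportional to $n^{1/9}$, which changes by only 8% when $n$ is doubled. No claim is made that the limits are numerically accurate at the 97.5th percentile.

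There are three limitations. First, estimates approaching the ends of the search range are not covered. Second, Nychka's own estimate of $\eta$ is specified partly in a technical report and has not been checked against Assumption 3. Third, his $t$ errors with six degrees of freedom do not satisfy Assumption 1. Theorem 4.1 and the divergence of the third moment still hold for them, because that proof needs only a positive lower bound for $\varphi$.

## 6. SOME LARGE-SAMPLE PROPERTIES OF THE TAIL

This section determines how the weight of the tail depends on $n$. In addition to Assumption 3, the following conditions are used. Unspecified constants $c$ and $C$ are positive and do not depend on $n$.

**Assumption 4.** $c\nu^4\le\gamma_\nu\le C\nu^4$ for all $\nu$. For each $\delta>0$, $\gamma_\nu/\nu^4\to\gamma_*$ uniformly over $\delta\le\nu n^{-1/9}\le1/\delta$.

**Assumption 5.** The errors are iid $N(0,\sigma^2)$. With $\mu_\nu=Ey_\nu/\sigma$, $n^{-1}\sum\gamma_\nu^2\mu_\nu^2\to\beta\in(0,\infty)$. For each $\delta>0$, the terms with $\nu>\delta n^{1/9}$ contribute $o(1)$ to this expression.

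**Assumption 6.** $\mathcal R=[\ln\lambda_n,\ln\Lambda_n]$, where $n^4\lambda_n\to\infty$, $n^{4/9}\lambda_n\to0$, and $n^{4/9}\Lambda_n\to\infty$. The value $\Lambda_n=\infty$ is allowed.

Assumptions 4 and 5 hold for the periodic design with normal errors when $f$ is nonconstant and has four square-integrable derivatives on the circle. In that case $\beta=\sigma^{-2}\int(f^{(4)})^2$, since the Cauchy–Schwarz inequality bounds the effect of aliasing by a tail of the Parseval sum for $f^{(4)}$.

Let $k=\int_0^\infty(1+x^4)^{-1}dx$. Let $\lambda_0=e^{\rho_0}$ minimize $n\beta\lambda^2+\frac34k(\lambda\gamma_*)^{-1/4}$, which is the leading part of the expected sum of squared errors divided by $\sigma^2$. Put $m=k(\lambda_0\gamma_*)^{-1/4}$. Then

$$m\sim\operatorname{tr}A(\lambda_0)\asymp n^{1/9},\qquad n\beta\lambda_0^2=3m/32 .$$

Fix $L\ge7$ and let $\mathcal K_n=[\rho_0-L,\rho_0+L]$.

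**Assumption 7.** At stationary points of $Q$ in $\mathcal K_n$, $c\le n\omega/(m^{1/2}Q)\le C$.

The estimate (2.1) satisfies this condition, because $\hat\sigma^2\asymp Q/n$ and stationarity means that $\sum a_\nu b_\nu^2y_\nu^2=\hat\sigma^2\sum a_\nu b_\nu$.

The constant $\Gamma$ is the cost of the least unlikely noise spectrum that flattens the minimum. Set $a(x)=1/(1+k^4x^4)$, $b=1-a$, and $g=ab^2$. For $s>0$ and a measure $\xi=v\,dx+\xi_{\rm sing}$ on $[0,\infty)$, define

$$D_{s,\xi}(\tau)=se^{2\tau}-\tfrac14e^{-\tau/4}+\int g(e^{\tau/4}x)\,\xi(dx),$$

$$J(\xi)=\tfrac12\int_0^\infty(v-1-\ln v)\,dx+\tfrac12\,\xi_{\rm sing}[0,\infty).$$

If $J(\xi)<\infty$, then $\xi[0,x]$ grows at most linearly and $D=D_{s,\xi}$ is smooth. Call such a pair $(s,\xi)$ *flat at* $\tau$ if $D'(\tau)=0$ and $\int_\tau^tD\ge0$ for all real $t$. This forces $D(\tau)=D''(\tau)=0\le D'''(\tau)$. Call the pair *strictly flat* if also $D'''(\tau)>0$ and the integrals are positive for $t\ne\tau$. Finally, let

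$$\Gamma=\inf\{J(\xi):\ (3/32,\xi)\text{ is flat at some }\tau\}.$$

This number does not depend on $f$, $\sigma$, or the design.

**Theorem 6.1.** Under Assumptions 3–7, for every sequence $w_n\to\infty$,

$$\Pr(\hat\rho\in\mathcal K_n,\ m^{1/2}W>w_n)=w_n^{-5/2}\exp\{-(\Gamma+o(1))m\}.\tag{6.1}$$

Conditionally on this event, $\hat\lambda<\lambda_0/2$ with probability tending to one. The constant $C_n$ in (3.1) for the interval $\mathcal K_n$ satisfies $\ln C_n\sim-\Gamma m$.

The proof is in the Appendix. It uses the following facts about the variational problem.

**Lemma 6.2.** (a) $.12<\Gamma<.47$.

(b) If $(3/32,\xi)$ is flat at $\tau$, then $e^\tau<1/2$. If also $J(\xi)<1/2$, then $\tau>-7$.

(c) The infimum is unchanged if the pair must be strictly flat and $\xi$ must dominate a positive multiple of Lebesgue measure.

*Proof.* Given $\tau$ and $\xi$, let $s=\frac3{32}e^{9\tau/4}$, and let $\tilde\xi$ be $e^{\tau/4}$ times the image of $\xi$ under $x\mapsto e^{\tau/4}x$. Then $D_{s,\tilde\xi}(h)=e^{\tau/4}D_{3/32,\xi}(\tau+h)$ and

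$$J(\xi)=e^{-\tau/4}J(\tilde\xi)=\{3/(32s)\}^{1/9}J(\tilde\xi).\tag{6.2}$$

It is therefore enough to study pairs $(s,\tilde\xi)$ that are flat at 0. We use the beta integrals $\int ab^j\,dx=\prod_{i\le j}(1-\frac3{4i})$.

*Upper bound.* Take $s_1=3/416$. Let $\xi_1$ be Lebesgue measure plus an atom of mass $1536/2197$ at the point where $b=13/16$. With $\kappa=e^h$,

$$D_{s_1,\xi_1}(h)=\frac{3\kappa^2}{416}\Big[1-13\kappa^{-9/4}+12\Big(\frac{3+13\kappa}{16}\Big)^{-3}\Big].$$

The bracket vanishes at $\kappa=1$, and its derivative is

$$\frac{117}4\Big[\kappa^{-13/4}-\Big(\frac{3+13\kappa}{16}\Big)^{-4}\Big].$$

By the inequality between arithmetic and geometric means, this is positive except for a double zero at $\kappa=1$. The pair is thus strictly flat, and $\Gamma\le13^{1/9}\cdot768/2197<.47$.

Since $D$ is affine in $(s,\xi)$ and $J$ is convex, mixing any flat pair with a small proportion of $(s_1,\xi_1)$ proves (c).

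*Lower bound.* The $j$th derivative of $g(e^{h/4}x)$ at $h=0$ is $ab^2p_j(b)$, where $p_j$ is a polynomial of degree exactly $j$ with $p_j(0)=2^j$. Also $\frac14e^{-h/4}=\frac85\int g(e^{h/4}x)\,dx$. Flatness at 0 therefore implies, for every quadratic $p$,

$$s\,p(0)+\int ab^2p(b)\,d\tilde\xi=\tfrac85\int ab^2p(b)\,dx.$$

The choice $p=(1-16b/13)^2$ gives $s\le1/52$, so $e^\tau\le(8/39)^{4/9}<1/2$. The choice $p=b^2$ gives $\int ab^4(d\tilde\xi-dx)=117/2048$.

For $0\le t\le1/2$,

$$v-1-\ln v\ge t(v-1)+t+\ln(1-t)\ge t(v-1)-.78t^2.$$

Apply this with $t=6ab^4<1/2$. Since $\int a^2b^8dx<.0048$,

$$2J(\tilde\xi)\ge6(117/2048)-.78(36)(.0048)>.206 .$$

By (6.2), $J(\xi)>.103\,e^{-\tau/4}\ge.103(39/8)^{1/9}>.12$. The first of these inequalities also completes (b). ∎

The pair $(s_1,\xi_1)$ has a simple meaning. One large noise coefficient, at a frequency that the spline shrinks by the factor $3/16$, is enough to flatten the global minimum.

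The proof of the theorem also suggests a remedy. Under the same assumptions, $\hat\rho-\rho_0\to0$ and $nQ_2(\hat\rho)/\{mQ(\hat\rho)\}\to27/64$ in probability (see the remark after Lemma A.1). Replacing $h_2(\hat\rho)$ in (1.2) by

$$\tfrac{27}{64}\,V(\hat\lambda)\operatorname{tr}A(\hat\lambda)/n$$

therefore gives an asymptotically equivalent interval. By Assumption 7, its width is at most $Cm^{-1/2}$ for every data set with $\hat\rho\in\mathcal K_n$.

## APPENDIX: PROOF OF THEOREM 6.1

By scale invariance take $\sigma=1$, and write $y_\nu=\mu_\nu+\zeta_\nu$ with $\zeta_\nu$ standard normal. Abbreviate $D_{3/32,\xi}$ to $D_\xi$. Put

$$H=\frac{nQ_2(\hat\rho)}{mQ(\hat\rho)},\qquad \mathcal E=\{\hat\rho\in\mathcal K_n,\ H<\epsilon\}.$$

By Assumption 7, (6.1) will follow if, for every sequence $\epsilon=\epsilon_n\to0$,

$$\Pr(\mathcal E)=\epsilon^{5/2}\exp\{-(\Gamma+o(1))m\}.\tag{A.1}$$

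### A.1 Reduction to the Noise Spectrum

Let $\xi_n=m^{-1}\sum\zeta_\nu^2\delta_{\nu/m}$. We use the following known result (Lynch and Sethuraman 1987; Najim 2002). The restriction of $\xi_n$ to a bounded interval satisfies the large deviation principle in the weak topology, with speed $m$ and with the restriction of $J$ as a good rate function. By the Dawson–Gärtner theorem (Dembo and Zeitouni 1998, thm. 4.6.1), $\xi_n$ satisfies the principle on $[0,\infty)$ in the vague topology, with good rate function $J$.

Assumptions 4 and 6 give $\sum a_\nu^2\ge c_0\sum a_\nu$ for $\lambda_n\le\lambda\le\lambda_0$, with $0<c_0<1$. Fix $\theta>0$ such that $(1+\theta)^2(2-c_0)\le2-c_0/2$, and let

$$\mathcal B_M=\{\xi:\ \xi[0,x]\le(1+\theta)x+M\text{ for all }x\ge0\}.$$

This set is vaguely compact. On it, $\xi\mapsto D_\xi$ is continuous into $C^3[-T,T]$ for each $T$, because the integrands are $O(x^{-4})$. Every $\xi$ with $J(\xi)<\infty$ lies in some $\mathcal B_M$, since $v\le1+\theta+C(v-1-\ln v)$.

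Choose integers $d_n$ with $\lambda_n^{-1/4}\ll d_n\ll n$. Call $y$ *$M$-regular* if

$$\xi_n\in\mathcal B_M\quad\text{and}\quad\Big|\sum_{\nu>d_n}(\zeta_\nu^2-1)\Big|\le n^{3/4}.$$

For small $t>0$, $\exp\{t\sum_{\nu\le j}(\zeta_\nu^2-1-\theta)\}$ is a supermartingale in $j$. The first condition therefore fails with probability at most $e^{-tMm}$. The second fails with probability at most $2e^{-c\sqrt n}$. For large $M$ and $n$, $y$ is thus $M$-regular except with probability at most $e^{-m}$.

**Lemma A.1.** Fix $M$. The following hold uniformly over $M$-regular $y$ as $n\to\infty$.

(a) For each $T$, $Q_1(\rho_0+\cdot)/(2m)-D_{\xi_n}\to0$ in $C^3[-T,T]$, and $Q(\rho_0+\cdot)/n\to1$ uniformly on $[-T,T]$.

(b) There is a $T(M)$ such that, for large $n$, $Q(\rho)>Q(\rho_0)$ for all $\rho\in\mathcal R$ with $|\rho-\rho_0|\ge T(M)$.

*Proof.* Let $S(\rho)=\sum b_\nu^2y_\nu^2$, so that $Q=S(1-\operatorname{tr}A/n)^{-2}$. For $\rho\in\mathcal R$ with $\rho\le\rho_0+T$, we have $\sum b_\nu^2\mu_\nu^2=O(m)$. Also $\sum_{\nu\le d_n}\zeta_\nu^2=o(n)$, and $b_\nu\to1$ uniformly for $\nu>d_n$. Hence $S/n\to1$ uniformly on this range.

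We have $S'=2\sum a_\nu b_\nu^2y_\nu^2$ and $(\operatorname{tr}A)'=-\sum a_\nu b_\nu$. At $\rho=\rho_0+\tau$ with $|\tau|\le T$, these and their derivatives are $O(m)$. For $0\le j\le3$ it follows that

$$\frac{Q_{j+1}}{2m}=\frac1m\sum a_\nu b_\nu^2p_j(b_\nu)y_\nu^2-\frac1m\frac{\partial^j}{\partial\rho^j}\sum a_\nu b_\nu+o(1).$$

By Riemann sums, the subtracted term tends to the $j$th derivative of $\frac14e^{-\tau/4}$. Expand $y_\nu^2$ in the first term.

- Since $b_\nu=\lambda\gamma_\nu a_\nu$, Assumption 5 shows that the terms in $\mu_\nu^2$ tend to $2^j\frac3{32}e^{2\tau}$.
- By the Cauchy–Schwarz inequality, the cross terms are $O(\delta^4)$ over $\nu\le\delta m$ and $o(1)$ over $\nu>\delta m$.
- The terms in $\zeta_\nu^2$ differ from the corresponding integral against $\xi_n$ by $o(1)$ over $\delta m\le\nu\le m/\delta$, and by $O(\delta^3)$ elsewhere.

Letting $\delta\to0$ proves (a).

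For (b), note that $Q(\rho_0)=S(\rho_0)+(2+o(1))m$. If $\rho\ge\rho_0+T$, the preceding expansion of $S'$ gives

$$Q(\rho)\ge S(\rho_0+T)\ge S(\rho_0)+\{\tfrac3{32}(e^{2T}-1)-o(1)\}m,$$

which suffices for large $T$. If $\rho\le\rho_0-T$, then

$$S(\rho_0)-S(\rho)\le(1+\theta)\sum(1-b_\nu^2)\zeta_\nu^2+Cm\le(2-c_0/2)\sum a_\nu+C(M+1)m.$$

The second step is summation by parts, using $\xi_n\in\mathcal B_M$ and the decreasing weights $1-b_\nu^2=2a_\nu-a_\nu^2$. Finally, $Q(\rho)\ge S(\rho)+(2-o(1))\sum a_\nu$ and $\sum a_\nu\ge ce^{T/4}m$. Taking $T$ large proves (b). ∎

Since $\xi_n$ tends in probability to Lebesgue measure, for which $D(\tau)=\frac3{32}(e^{2\tau}-e^{-\tau/4})$, the lemma also shows that $\hat\rho-\rho_0\to0$ and $H\to2D'(0)=27/64$ in probability.

### A.2 A Change of Variables

Fix $0<x_1<x_2<x_3$ and let $\nu_i=\lfloor mx_i\rfloor$. Write

$$(y_{\nu_i},y_{\nu_i+1})=R_i^{1/2}(\cos\vartheta_i,\sin\vartheta_i),\qquad i=1,2,3.$$

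Lebesgue measure on each pair is $\frac12dR_i\,d\vartheta_i$. By Assumption 5, $\mu_\nu^2=o(m)$ at these six indices.

Hold the angles and all other coordinates fixed. Then

$$(Q_1,Q_2,Q_3)^T=G(\rho)R+G_0(\rho).$$

Uniformly on $\mathcal K_n$, the entry $G_{ji}$ tends to $2ab^2p_{j-1}(b)$ evaluated at $e^{\tau/4}x_i$. This limit is a nonsingular matrix of Vandermonde type, so $G$ and $G^{-1}$ are bounded for large $n$. Define

$$\Psi(\rho,q_2,q_3)=G(\rho)^{-1}\{(0,q_2,q_3)^T-G_0(\rho)\}.$$

This is the value of $R$ that makes $\rho$ stationary, with second and third derivatives $q_2$ and $q_3$. Differentiation gives $G\,dR=(0,dq_2,dq_3)^T-(q_2,q_3,Q_4)^Td\rho$. Hence

$$|\det\Psi'|=|q_2|/|\det G|\asymp|q_2|.\tag{A.2}$$

### A.3 The Upper Bound

Within distance 1 of $\mathcal K_n$, both $Q$ and $|Q_4|$ are at most $C|y|^2$. On $\mathcal E$ this gives $0\le q_2\le C\epsilon|y|^2$. Comparison with $\hat\rho\pm\epsilon^{1/2}$ then gives $|q_3|\le C\epsilon^{1/2}|y|^2$.

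For each value of the other variables, divide the range of $R$ into unit cubes. Let $\mathcal E^+$ be the union of the cubes that meet $\mathcal E$. By (A.2), the part of a cube lying in $\mathcal E$ has volume at most $C\epsilon^{5/2}(1+|y|^2)^3$, where $y$ is any point of the cube. The normal density varies over a cube by a factor $e^{o(m)}$, uniformly over cubes. Therefore

$$\Pr(\mathcal E)\le\epsilon^{5/2}e^{o(m)}E\{(1+|y|^2)^3;\ \mathcal E^+\}.\tag{A.3}$$

Every moment of $|y|$ is polynomial in $n$. By Hölder's inequality, it is enough to show that $\limsup m^{-1}\ln\Pr(\mathcal E^+)\le-\Gamma$.

Fix a large $M$. For $T>L$, let $F_T$ be the set of $\xi\in\mathcal B_M$ for which some $|\tau|\le L$ satisfies

$$|D_\xi'(\tau)|\le1/T,\qquad\int_\tau^tD_\xi\ge-1/T\quad\text{for all }|t|\le T.$$

Moving within a cube changes $Q$ and its derivatives by $O(1)$ on $[\rho_0-T,\rho_0+T]$. By Lemma A.1(a), an $M$-regular $y\in\mathcal E^+$ therefore has $\xi_n\in F_T$ for large $n$.

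The sets $F_T$ are compact and decreasing. Each member of their intersection is flat or has $J=\infty$. Lower semicontinuity gives $\lim_T\inf_{F_T}J\ge\Gamma$. Since $\Gamma<1$, irregular $y$ may be ignored, and the large deviation upper bound proves the upper half of (A.1).

Now repeat the argument with the added restriction $\tau\ge-\ln2$. By Lemma 6.2(b) no flat measure remains, so $\inf_{F_T}J\to\infty$. This gives

$$\Pr(\mathcal E,\ \hat\lambda\ge\lambda_0/2)\le\epsilon^{5/2}e^{-(1-o(1))m}.\tag{A.4}$$

### A.4 The Lower Bound

Let $0<\delta<.03$. By Lemma 6.2 there is a $\xi^*$, strictly flat at some $\tau^*\in(-7,0)$, with $J(\xi^*)<\Gamma+\delta$ and $\xi^*\ge2c_1\,dx$ for some $c_1>0$. Take the sites $x_i$ to be points that are not atoms of $\xi^*$. Choose $M$ so that $\xi^*\in\mathcal B_{M-1}$ and $y$ is $(M-1)$-regular except with probability $e^{-m}$. Let $T>\max\{L,T(M)\}$.

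Strict flatness gives a $c_2>0$ with the following property. Suppose that $\tilde D$ is within $c_2$ of $D_{\xi^*}$ in $C^3[-T,T]$, and that

$$|\tau-\tau^*|\le c_2,\qquad\tilde D(\tau)=0,\qquad\tilde D''(\tau)^2<c_2\tilde D'(\tau).\tag{A.5}$$

Then $\int_\tau^t\tilde D>0$ for all $t\ne\tau$ in $[-T,T]$. This follows from Taylor's theorem near $\tau^*$, as after (3.3), and from compactness elsewhere.

Remove $c_1\,dx$ from $\xi^*$ on each interval $[x_i,x_i+\delta']$, and call the result $\xi^0$. Then $J(\xi^0)\le J(\xi^*)+2\delta'$. By the Vandermonde property, there is a unique $r\in\mathbb R^3$ for which $\xi^1=\xi^0+\sum r_i\delta_{x_i}$ has $D=D'=D''=0$ at $\tau^*$. It satisfies $r_i=c_1\delta'+O(\delta'^2)$. Take $\delta'$ so small that

$$r_i>0,\qquad\textstyle\sum r_i<1/4,\qquad J(\xi^0)<1,\qquad\|D_{\xi^1}-D_{\xi^*}\|_{C^3[-T,T]}<c_2/2.$$

Let $\delta''$ be much smaller than $c_2$ and $\min r_i$. Consider the event that $y$ is $(M-1)$-regular and $\xi_n$ lies in a vague neighborhood of $\xi^0$. If the neighborhood is small enough, then on this event $D_{\xi_n}$ is within $\delta''$ of $D_{\xi^0}$ in $C^3[-T,T]$, and the six selected terms of $\xi_n$ have total mass below $\delta''$. Let $\mathcal O$ be the projection of this event on the other $N-6$ coordinates. The large deviation lower bound gives

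$$\Pr(\mathcal O)\ge\exp\{-(J(\xi^0)+o(1))m\}.$$

Fix the other coordinates in $\mathcal O$ and fix any angles. If $R=mr+O(\delta''m)$, then $y$ is $M$-regular for large $n$. By Lemma A.1(a), $Q_1(\rho_0+\cdot)/(2m)$ is then within $O(\delta'')$ of $D_{\xi^1}$ in $C^3[-T,T]$. Now consider the region

$$|\rho-\rho_0-\tau^*|\le\delta'',\qquad0<q_2<\epsilon m/2,\qquad q_3^2<2c_2mq_2.\tag{A.6}$$

For these $\rho$, the derivatives $Q_1,Q_2,Q_3$ at $R=mr$ are $O(\delta''m)$. Since $G^{-1}$ is bounded and $\epsilon\to0$, it follows that $\Psi(\rho,q_2,q_3)=mr+O(\delta''m)$. In particular, its coordinates lie between 0 and $2mr_i$.

For the data with $R=\Psi(\rho,q_2,q_3)$, condition (A.5) holds with $\tilde D=Q_1(\rho_0+\cdot)/(2m)$. Together with Lemma A.1(b), this shows that $\rho$ is the unique minimizer over $\mathcal R$. Moreover, $H<\epsilon$. Thus $\Psi$ is one to one on (A.6), and its image lies in $\mathcal E$.

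By (A.2), the image has volume at least $c\,\delta''m^3\epsilon^{5/2}$. On it, the density of the radii and angles is at least $\exp\{-2m\sum r_i-o(m)\}$. Integrating over the angles and over $\mathcal O$ gives

$$\Pr(\mathcal E)\ge\epsilon^{5/2}\exp\{-(\Gamma+\delta+O(\delta')+o(1))m\}.$$

Letting $\delta'\to0$ and then $\delta\to0$ completes the proof of (A.1), and hence of (6.1).

The conditional statement follows from (A.4), because $\Gamma<1$. For the last statement, use Theorem 3.1 to choose $w_n\to\infty$ so large that $w_n^{5/2}$ times the probability in (6.1) is within $e^{-m}$ of $m^{5/4}C_n$. Then (6.1) gives $\ln C_n\sim-\Gamma m$. ∎
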